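# Subquadratic backfilling with a fixed number of orthogonal resources, and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backfilling takes jobs from a list and gives each one the earliest starting time that does not disturb its predecessors on the list. It is a basic routine of batch schedulers, and its standard implementation takes quadratic time. We ask how much of this time is necessary. We compute exactly the same schedule, online, in $O(n\sqrt{n\log n})$ time for one renewable resource orthogonal to the machines, and in $O(n^{5/3}\log^s n)$ time for any fixed number $s\ge2$ of resources. Under the Online Matrix-Vector hypothesis, the exponent $3/2$ is optimal for online algorithms, even on two machines. Under the combinatorial clique hypotheses, both exponents are optimal for combinatorial algorithms, even offline. For one resource and polynomially bounded integer data, we also classify the four sorted orders of jobs. Three admit near-linear time. The fourth, longest processing time first, obeys the same conditional lower bounds as arbitrary lists when the number of machines is part of the input.

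## 1 Introduction

A job in a computing centre often needs more than a processor: it may also claim a share of a burst buffer, of memory, or of a pool of licences. Schedules that respect such orthogonal resources contain gaps. The usual remedy is backfilling, in which jobs are considered one by one and each is put into the earliest gap that can hold it.

Our question comes from the work of Naruszko, Przybylski and Rządca [13]. They give a log-linear $2\frac56$-approximation algorithm, *ApAlg*, for makespan minimization with one orthogonal resource. They then append a backfilling pass and call the result *ApAlg-S*. The pass shortens their schedules considerably when there are many machines. However, it raises the time bound to $O(n^2)$, and the measured time on their largest instances from about 3 to about 88 seconds. Is this only a matter of implementation, or is backfilling inherently more expensive than the approximation algorithm that it follows?

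We answer this question with algorithms and reductions.

- **One resource.** Any list can be backfilled online in $O(n\sqrt{n\log n})$ time (Theorem 1). Even on two machines, the exponent cannot be lowered by an online algorithm under the OMv hypothesis, or by a combinatorial algorithm under the combinatorial 3-clique hypothesis (Theorem 2).
- **More resources.** For fixed $s\ge2$, time $O(n^{5/3}\log^s n)$ suffices (Theorem 1). When the number of machines is part of the input, this exponent is optimal for combinatorial algorithms under the combinatorial 4-clique hypothesis (Theorem 3). In this conditional sense the second resource raises the exponent, and further ones do not.
- **Sorted lists.** With one resource and polynomially bounded integer data, $O(n\log^4 n)$ time suffices if jobs are sorted by requirement, in either direction, or by increasing length (Theorem 4). For decreasing length, with the number of machines in the input, the lower bounds of Theorem 2 apply.

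In particular, *ApAlg-S* can be implemented in $O(n\sqrt{n\log n})$ time. A log-linear implementation would detect a negative triangle in a $\nu$-vertex graph with polynomially bounded integer weights in $O(\nu^2\log\nu)$ time (Corollary 1).

Sec. 2 fixes the model and discusses earlier work. Sec. 3 gives the algorithm, and Sec. 4 the lower bounds. Sorted lists are treated in Sec. 5, and Sec. 6 concludes.

## 2 Problem definition and related work

There are $m$ identical machines and $s$ renewable resources with a capacity vector $R$. Jobs $1,\dots,n$ form a list. Job $j$ runs without preemption for $p_j\ge1$ time units, using one machine and a vector $r_j$ of resources, where $0\le r_j\le R$. Vectors are compared coordinatewise. All data are integers bounded by a polynomial in $n$, and we use a RAM with $O(\log n)$-bit words.

*Backfilling* the list means computing, for $j=1,\dots,n$, the least $S_j\ge0$ such that job $j$ can run in $[S_j,S_j+p_j)$ together with jobs $1,\dots,j-1$. An *online* algorithm knows $n$, $m$ and $R$, and must output $S_j$ before it reads job $j+1$. Rigid parallel jobs are a special case: treat the processors as a resource and put $m=n$.

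A list is *LPT* or *SPT* if processing times are weakly decreasing or weakly increasing, respectively. For $s=1$, it is *HRR* or *LRR* if requirements are weakly decreasing or weakly increasing. Backfilling differs from greedy list scheduling, which fixes a moment and searches for a job.

The quality of schedules with one resource is well studied. Garey and Graham [5] proved the ratio $3-\frac3m$ for list scheduling, and Jansen and Rau [7] obtained a $(\frac32+\varepsilon)$-approximation. We are concerned instead with the time needed to compute one prescribed schedule. The procedure is known as conservative backfilling in batch systems [12], and as the serial schedule generation scheme in project scheduling [10]. Scanning the partial schedule for each job takes $O(sn^2)$ time. Implementations based on search trees [2] or Bloom filters [9] are faster in practice, but still scan the schedule in the worst case. We know of no earlier subquadratic bound for general lists, and of no earlier conditional lower bound.

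We use two standard hypotheses.

- **OMv** [6]. A Boolean $\nu\times\nu$ matrix $M$ is given, followed by $\nu$ vectors. Each Boolean product $Mv$ must be returned before the next vector arrives. The hypothesis excludes total time $O(\nu^{3-\varepsilon})$ for every $\varepsilon>0$.
- **Combinatorial $k$-clique** (see [8]). No combinatorial algorithm detects a $k$-clique in a $\nu$-vertex graph in $O(\nu^{k-\varepsilon})$ time, for any $\varepsilon>0$. As usual, "combinatorial" is an informal term that excludes methods such as fast matrix multiplication.

We also reduce from detecting a triangle of negative total weight. Alman and Vassilevska Williams [1] recently solved that problem in truly subcubic time by algebraic means, so we do not assume that it is cubic. Each of our reductions is stated with explicit exponents and holds independently of any hypothesis.

Related lower bounds are known for range updates [11] and dynamic geometric problems [4]. Our clique reduction borrows the unbalanced part sizes used by Jin and Xu [8] for dynamic range mode. Our OMv reduction uses the tiling idea of [6, 14]. The additional difficulty here is that a reduction cannot say where an update should be made. It can only submit a job, and the earliest-start rule decides where that job goes.

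## 3 Backfilling algorithm

Consider the schedule of the first $j-1$ jobs. Its *profile* $f(t)$ is the vector of resources unused at moment $t$. Moment $0$ and the completion times cut $[0,\infty)$ into at most $n+1$ *segments*. By induction, every job starts at the left end of a segment, so the set of running jobs is constant on each segment.

A segment is *closed* if all machines are busy in it, and *open* otherwise. Our algorithms store $f=-\infty$ on closed segments. A moment is *usable* for job $j$ if its segment is open and $f(t)\ge r_j$. A *hole* for $j$ is a maximal interval of usable moments. Thus $S_j$ is the left end of the first hole of length at least $p_j$.

The first lemma identifies the last pass of *ApAlg-S* with backfilling. The second provides our basic data structure.

**Lemma 1.** *Take a feasible schedule with starting times $S^0_1\le\dots\le S^0_n$. For $j=1,\dots,n$, move job $j$ to its earliest feasible position while all other jobs stay in place. The result is the schedule obtained by backfilling the list $1,\dots,n$.*

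*Proof.* Suppose that jobs $1,\dots,j-1$ are at their backfilled positions. The current schedule is feasible, so $S_j\le S^0_j$, and no start before $S_j$ is possible. Move $j$ to $S_j$. No job later on the list runs before $S^0_j$. From $S^0_j$ onwards, $j$ occupies only moments that it occupied before the move. Hence the move is feasible. ∎

**Lemma 2.** *A block of $O(b)$ consecutive segments, $b\ge2$, has a summary that, given a requirement $r$ and a length $p$, finds the longest usable prefix and suffix of the block and decides whether the block contains a usable interval of length $p$.*

*(a) For $s=1$, the summary answers in $O(\log b)$ time. It is built in $O(b)$ time if the order of the segments by $f$ is known.*

*(b) For fixed $s\ge2$, it answers in $O(\log^s b)$ time and is built in $O(b^2\log^s b)$ time.*

*Proof.* The prefix and suffix are found by binary search over coordinatewise prefix and suffix minima of $f$.

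(a) For segment $i$ with value $f_i$, let $L_i$ be the length of the longest interval in the block that contains $i$ and on which $f\ge f_i$. Two scans with a stack find the nearest smaller value on each side of each segment, and hence all $L_i$. The longest usable interval has length $\max\{L_i:f_i\ge r\}$. Store these maxima in the order of $f_i$ and use binary search.

(b) Represent each of the $O(b^2)$ runs of consecutive open segments by the coordinatewise minimum of $f$ on it, weighted by its length. We need the maximum weight of a point that is at least $r$. A range tree on $k$ points answers such queries in $O(\log^s k)$ time after $O(k\log^s k)$ preprocessing [3]. ∎

### 3.1 The idea

We use the standard technique of blocks with lazy updates. The segments are kept in blocks of at most $2b$, and a block that grows larger is halved. There are therefore $O(1+n/b)$ blocks.

Each block stores its summary and its *pending load*: the resources and machines taken by jobs that have covered the whole block since it was last rebuilt. To query the summary, we add the pending resources to $r_j$. The block also stores the least number of idle machines in its open segments, as of the last rebuild. Job $j$ is handled in three steps.

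**Step 1.** Put $t=0$ and visit the blocks from left to right. In each block do the following.

1. Let $u$ be the right end of its longest usable prefix. If $u-t\ge p_j$, return $t$.
2. If the block contains a usable interval of length $p_j$, scan its segments and return the start of the earliest one.
3. Unless the whole block is usable, set $t$ to the left end of its longest usable suffix, which may be empty.

**Step 2.** Rebuild the blocks containing $S_j$ and $S_j+p_j$: apply their pending loads, cut a segment at $S_j+p_j$ if needed, and subtract the job. Add the job to the pending load of each block between them.

**Step 3.** Rebuild every block in which the pending load has exhausted the machines of an open segment.

Every rebuild closes the segments that have no idle machine.

### 3.2 The analysis of the algorithm

**Proposition 1.** *Step 1 returns $S_j$.*

*Proof.* By Step 3, all summaries know which segments are closed, so their answers are correct. When we enter a block with left end $z$, the following invariant holds: $[t,z)$ is the longest usable interval ending at $z$, and all holes starting before $t$ are shorter than $p_j$.

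If the first test succeeds, then $S_j=t$. If only the second succeeds, the interval found does not belong to the usable prefix. It therefore begins a hole, and all earlier holes are too short. If both tests fail, the update of $t$ preserves the invariant. The last segment is unbounded and usable, so some test eventually succeeds. ∎

**Proposition 2.** *The algorithm rebuilds $O(n)$ blocks in total.*

*Proof.* Step 2 causes $O(1)$ rebuilds per job. Each rebuild in Step 3 closes a segment. A closed segment is never covered or cut again, so it is one of the at most $n+1$ final segments. ∎

**Theorem 1.** *For any $m$, a list can be backfilled deterministically and online in $O(n\sqrt{n\log n})$ total time if $s=1$, and in $O(n^{5/3}\log^s n)$ total time for every fixed $s\ge2$.*

*Proof.* Each job needs $O(1+n/b)$ summary queries and one scan of a block, and there are $O(n)$ rebuilds overall.

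For $s=1$, a rebuild shifts all values, duplicates at most one entry, subtracts a constant from some entries, and sets some to $-\infty$. The order by $f$ is thus restored by merging in $O(b)$ time. Take $b=\lceil\sqrt{n\log n}\,\rceil$ in Lemma 2(a). For $s\ge2$, take $b=\lceil n^{1/3}\rceil$ in Lemma 2(b). ∎

The theorem extends to precedence constraints that agree with the list. Begin Step 1 at the latest completion time of a predecessor, and scan the first block directly. The serial schedule generation scheme for a fixed number of resources therefore has the same bounds, plus time linear in the number of precedence arcs.

## 4 Lower bounds

We first show how to make backfilling produce a prescribed profile.

**Lemma 3.** *Take a feasible schedule with starting times $t_1\le\dots\le t_k$ and profile $f$. If $f(t)\not\ge r_j$ whenever $t<t_j$, then backfilling the list $1,\dots,k$ reproduces this schedule.*

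*Proof.* Suppose that the first $j-1$ jobs are in place. Job $j$ fits at $t_j$. Only those earlier jobs run before $t_j$, so the current profile there equals $f$, and no moment before $t_j$ is usable. ∎

Consequently, any function on $[0,H)$ with $k$ steps of integer lengths and values in $\{0,\dots,V\}^s$ can be produced by $k$ jobs that run one at a time. Set every capacity to $2V+1$. For a step of value $v$, use a job of the same length with requirement $R-v$. We call this the *sequential construction*.

### 4.1 The idea

For one resource we use an intermediate problem, the *threshold game*, with parameters $N$ and $W=N^{O(1)}$. Two matrices are known in advance:
$$a\in\{1,\dots,W\}^{N\times N},\qquad B\in\{0,\dots,W\}^{N\times N}.$$
Round $e=1,\dots,N$ reveals numbers $A_{ex}\in\{0,a_{ex}\}$ and $T_{ey}\in\{0,\dots,W\}$ for all $x,y\in\{1,\dots,N\}$. Index $y$ is a *hit* in round $e$ if
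$$A_{ex}+B_{xy}\ge T_{ey}\quad\text{for some }x.$$
In each round we must report a hit or state that there is none. The game ends at the first reported hit.

Put $D=W+1$. A prefix of the list builds a profile on $[0,H)$ with $N$ *pockets*, numbered from left to right. Outside the pockets $f=0$, and every pocket is followed by an interval of this kind. Each pocket has its own local time origin. To the right of the origin, pocket $x$ consists of $N$ consecutive steps. Step $y$ has value $2N+1-y$ and ends at $yD+B_{xy}$.

Round $e$ submits $N$ *fillers*, and then the *probes* $(e,N),\dots,(e,1)$. Probe $(e,y)$ has
$$r=2N+1-y,\qquad p=\ell_e+yD+T_{ey},$$
where $\ell_e\ge0$ is chosen below. The fillers will ensure the following property.

> (∗) If no earlier probe has started before $H$, then probe $(e,y)$ has the hole $[-\ell_e-A_{ex},\ yD+B_{xy})$ in each pocket $x$. All its other holes before $H$ have length at most $W$.

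Every probe is longer than $W$. So, under the premise of (∗), probe $(e,y)$ starts before $H$ exactly when $y$ is a hit in round $e$. A probe that starts at or after $H$ does not affect the pockets.

We say that such a list *encodes* the game if it satisfies (∗), has $O(N^2)$ jobs, and is generated in $O(N^2)$ time, with each round using only the data revealed so far.

### 4.2 The analysis for one resource

**Proposition 3.** *For every $m\ge2$, the threshold game is encoded by a list with one resource.*

*Proof.* Let $\ell_e=(N-e)D$. The left part of pocket $x$ is a single step $[-ND,0)$ of value $2N+x$. Build the profile by the sequential construction. Put $A_{0x}=0$. In round $e$, for $x=1,\dots,N$, submit a filler with
$$r=2N+x,\qquad p=D+A_{e-1,x}-A_{ex}\ge1.$$

This requirement exceeds every value in pockets $1,\dots,x-1$. The first $e$ fillers with index $x$ have total length $eD-A_{ex}\le ND$. By induction, they run back to back from the left end of pocket $x$ and use all of its free resource. The last of them ends at $-\ell_e-A_{ex}$. One machine is busy in the rest of the pocket, and the usable steps on the right are exactly $1,\dots,y$. This is (∗). ∎

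For LPT lists both parts of this construction fail. The fine steps of the profile must now be made by the longest jobs, and fillers must be longer than the probes that follow them.

**Proposition 4.** *For every $m\ge4N+3$, the threshold game is encoded by an LPT list with one resource. All requirements are positive, and if $A=a$, then jobs of equal length are identical.*

*Proof.* Let $\ell_e=(N+1-e)(N+1)D$ for $e=0,\dots,N$. The left part of pocket $x$ is $[-\ell_0,0)$, divided as follows.

- *Gate* $e$, for $1\le e\le N$, is $[-\ell_e-a_{ex},-\ell_e)$ and has value $(4e+2)N$.
- *Terrace* $e$, for $0\le e\le N$, extends from $-\ell_e$ to the next gate, or to $0$ if $e=N$. It has value $(4e+5)N$.

Each pocket has $q=3N+2$ breakpoints, including its two ends. All values are at most $V=(4N+5)N$.

*Building the profile.* Put $\Delta=\ell_0+1$, so every breakpoint is at distance less than $\Delta$ from the origin of its pocket. Define
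$$o_0=0,\qquad o_{x+1}=o_x+4\Delta(N+1-x)\quad(0\le x\le N),\qquad H=o_{N+1}.$$
Place the origin of pocket $x$ at $o_x$. Let $\tau_{x,1}<\dots<\tau_{x,q}$ be its breakpoints, and let $\delta_i$ be the jump of the desired profile at $\tau_{x,i}$. This jump does not depend on $x$. Put $\tau_{0,i}=0$ and $\tau_{N+1,i}=H$.

For $0\le x\le N$ and $1\le i\le q$, create a job $(x,i)$ intended to occupy
$$[\tau_{x,i},\ \tau_{x+1,\,q+1-i}).$$
With $Q=(N+1)V+1$, define the capacity and the requirements by
$$R=qQ,\qquad r_{0,i}=Q,\qquad r_{x,i}=r_{x-1,\,q+1-i}-\delta_i.$$

In the intended schedule, $q$ jobs start at $0$ and use the whole resource. At $\tau_{x,i}$, job $(x,i)$ replaces job $(x-1,q+1-i)$, and the free amount changes by $\delta_i$. This schedule is therefore feasible, uses $q$ machines, and has the desired profile. Every requirement is at least $Q-NV>V$. By Lemma 3, backfilling these jobs in lexicographic order reproduces the schedule.

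For fixed $x$ the intervals are strictly nested, so their lengths decrease with $i$. Each length differs from $4\Delta(N+1-x)$ by less than $2\Delta$. Hence lengths strictly decrease along the whole prefix, and all exceed $\ell_0$.

*The rounds.* Put $\lambda_{0x}=0$. For $e\ge1$, let $\lambda_{ex}=4eN$ if $A_{ex}=a_{ex}$, and $\lambda_{ex}=(4e+1)N$ if $A_{ex}=0$. In round $e$, for $x=1,\dots,N$, submit filler $(e,x)$ with
$$p=\ell_{e-1},\qquad r=\lambda_{ex}-\lambda_{e-1,x}\ge3N.$$
We claim that it occupies $[-\ell_{e-1},0)$ in pocket $x$. Once a pocket $x$ has received $e\ge0$ fillers in these positions, its profile is as follows.

1. Terrace $i<e$ has value $(4i+5)N-\lambda_{i+1,x}\le N$.
2. Gate $i\le e$ has value $2N$ if $A_{ix}=a_{ix}$, and $N$ otherwise.
3. On $[-\ell_e,0)$ the value is at least $(4e+5)N-\lambda_{ex}\ge4N$.
4. The steps to the right of the origin are unchanged.

At most $q+N<m$ machines are busy there, so only the resource matters.

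Consider filler $(e,x)$, and assume the claim for all earlier fillers. Each pocket before $x$ has received $e$ fillers. Its values of at least $3N$ are confined to $[-\ell_e,0)$, which is too short. Pocket $x$ has received $e-1$ fillers. Its values of at least $3N$ are confined to $[-\ell_{e-1},0)$, and throughout that interval
$$f\ge(4e+1)N-\lambda_{e-1,x}\ge r.$$
This proves the claim. Probes have requirements in $(N,2N]$ and gates have length at most $W$, so items 1–4 give (∗).

Finally, the probes of round $e$ have strictly decreasing lengths, all strictly between $\ell_e$ and $\ell_{e-1}$. The list is thus LPT, and only fillers of the same round have equal lengths. If $A=a$, all fillers have requirement $4N$. ∎

**Theorem 2.** *Let $\gamma\ge1$. Suppose that backfilling with one resource takes $O(n^\gamma)$ time, either for arbitrary lists on two machines, or for LPT lists with $m$ in the input. Then:*

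*(a) a negative triangle in a $\nu$-vertex graph with polynomially bounded integer weights can be detected in $O(\nu^{2\gamma})$ time;*

*(b) if the algorithm is online, OMv can be solved in $O(\nu^{2+2\gamma/3})$ time.*

*Hence $\gamma\ge3/2$ for online algorithms under the OMv hypothesis, and for combinatorial algorithms under the combinatorial 3-clique hypothesis.*

*Proof.* By Proposition 3 or 4, the threshold game can be solved in $O(N^{2\gamma})$ time. If the backfilling algorithm is online, this can be done round by round.

(a) Let the weights $w$ lie in $[-U,U]$, where $U\ge1$. Give loops and missing edges weight $2U$, which creates no negative triangle. Take $N=\nu$, $W=8U+1$, and
$$A_{ex}=a_{ex}=3U-w_{ex},\qquad B_{xy}=3U-w_{xy},\qquad T_{ey}=6U+w_{ye}+1.$$
Then $A_{ex}+B_{xy}\ge T_{ey}$ is equivalent to $w_{ex}+w_{xy}+w_{ye}<0$. Detecting a 3-clique is the case in which all edges have weight $-1$.

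(b) Let $N=\lceil\nu^{1/3}\rceil$. Pad $M$ with zeros and cut it into $N\times N$ tiles. Keep one game per tile, with $W=3$, all $a_{ex}=1$, and $B_{xy}=M_{yx}$ for the rows $y$ and columns $x$ of the tile.

When a vector $v$ arrives, visit the tiles in turn. Play a round with $A_{ex}=v_x$. Set $T_{ey}=3$ if $(Mv)_y$ is already known to be $1$, and $T_{ey}=2$ otherwise. A hit reveals a new nonzero entry of $Mv$. In that case, record it, restart the game of this tile, and play again. After a round without a hit, the tile contributes no further entries, and we move on. A game is also restarted after $N$ rounds.

There are at most $\nu^2$ hits overall. Each vector causes one round without a hit per tile, so $O(\nu^3/N^3)=O(\nu^2)$ games end without a hit. Thus $O(\nu^2)$ games are started, each costing $O(N^{2\gamma})$ time. ∎

**Corollary 1.** *ApAlg-S of [13] can be implemented in $O(n\sqrt{n\log n})$ time. Any implementation running in $O(n^\gamma)$ time, $\gamma\ge1$, yields conclusion (a) of Theorem 2, however it breaks ties.*

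*Proof.* *ApAlg* is log-linear, so the first claim follows from Lemma 1 and Theorem 1.

For the second, take the list of Proposition 4 with $A=a$, as in part (a) above. Let it have $k$ jobs and capacity $R$, and note that $k\ge4N+3$. Put $m=k+1$, multiply all lengths by $m$, and let $P$ be the largest resulting length. Add $m$ *dummy* jobs with requirement $R$ and lengths $P+1,\dots,P+m$. Add a job $h$ with requirement $(3m-1)R$, as long as all other jobs together. Set the capacity to $3mR$.

We trace *ApAlg* in the notation of [13]. Job $h$ is the only heavy job and uses at least $\frac23$ of the resource. All other jobs are light, and any $m$ of them use at most $\frac13$. Its first step starts $h$ at $0$, so $t_1=p_h$. Both calls of Schedule-2/3 start jobs only at $t_1$ and return $t_1$, and those jobs are subsequently unscheduled. Hence $t_3=t_1$, and the last step runs all light jobs by LPT list scheduling from $t_1$. The dummies start at $t_1$. The $j$th original job starts at $t_1+P+j$, because all original jobs now have length at least $m$.

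The backfilling pass therefore sees $h$, then the dummies in some order, and then the original list, up to exchanging identical jobs. Job $h$ leaves $k$ machines and $R$ resource units, for long enough to run all other jobs. The dummies exhaust these units on an initial interval. The original jobs then get their backfilled schedule on $k$ machines, scaled and shifted by known amounts. This schedule solves the game. ∎

### 4.3 The analysis for two resources

With two resources, a probe can select the two ends of its hole independently.

**Proposition 5.** *Let $X,E,Y,Z$ be vertex sets of a simple graph, with $|X|=N^2$ and $|E|=|Y|=|Z|=N$. In $O(N^3)$ time one can construct a list of $O(N^3)$ jobs with two resources whose backfilled schedule, for any $m\ge N+2$, reveals whether some $x\in X$, $e\in E$, $y\in Y$ and $z\in Z$ form a clique.*

*Proof.* Number each set from $1$. Let $\alpha_{xy},\beta_{xz}\in\{0,1\}$ indicate adjacency. Use the sequential construction to build one pocket for each $x\in X$, in increasing order of $x$, each followed by a unit step of value $(0,0)$. Let $H$ be the end of this profile. Pocket $x$ has three parts.

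- Going right from the origin, step $z=1,\dots,N$ ends at $2z+\beta_{xz}$ and has value $(2N,\ N+1-z)$.
- Going left from the origin, step $y=1,\dots,N$ reaches $-(2y+\alpha_{xy})$ and has value $(2N+1-y,\ N)$.
- Further left, a *shoulder* of value $(N,N)$ brings the length of the pocket to $4N+2+x$.

A *marker* for $x$ has requirement $(1,0)$ and length $4N+2+x$. It is too long for the earlier pockets. It covers exactly pocket $x$, provided that this pocket holds no probe and fewer than $N$ markers.

For $e=1,\dots,N$, submit the following jobs.

1. A marker for every $x$ not adjacent to $e$.
2. For every pair $y,z$ forming a triangle with $e$, a probe of length $2y+2z+2$ and requirement $(2N+2-y-e,\ N+1-z)$.
3. A marker for every $x$ adjacent to $e$.

Consider a probe, and suppose that no earlier probe has started before $H$. At most $N+1$ machines are busy at any moment before $H$.

If $x$ is adjacent to $e$, its pocket holds $e-1$ markers. The usable part consists exactly of left steps $1,\dots,y$ and right steps $1,\dots,z$. Its length is $2y+2z+\alpha_{xy}+\beta_{xz}$, so the probe fits exactly when $\alpha_{xy}=\beta_{xz}=1$.

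Otherwise the pocket holds $e$ markers. Left step $y$ is then unusable as well, and the usable part has length at most $2y+2z$. Hence some probe starts before $H$ exactly when the required clique exists. ∎

**Theorem 3.** *If backfilling with two resources and $m$ in the input takes $O(n^\gamma)$ time, $\gamma\ge1$, then a 4-clique in a $\nu$-vertex graph can be detected in $O(\nu^{3(1+\gamma)/2})$ time. Hence $\gamma\ge5/3$ for combinatorial algorithms under the combinatorial 4-clique hypothesis.*

*Proof.* Add isolated vertices so that $\nu=N^2$, and divide the vertices into $N$ groups of size $N$. Let $X$ contain all vertices, and apply Proposition 5 to each of the $N^3$ ordered triples of groups. This takes $O(N^{3+3\gamma})$ time. ∎

The reduction allows $m=n$, and every job in it has a positive first requirement. It therefore applies to rigid parallel jobs that need processors and a single burst buffer.

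## 5 Sorted lists

We return to one resource and show that the three sorted orders other than LPT are easy.

Keep the segments in the leaves of a balanced search tree with lazy subtraction on ranges. Each node stores the least value of $f$ and the least number of idle machines in an open segment below it. Cutting a segment, subtracting a job, finding a segment to close, and computing a range minimum each take $O(\log n)$ time. As in Proposition 2, there are at most $n+1$ closings.

**Proposition 6.** *An LRR list can be backfilled in $O(n\log n)$ time, and an HRR list in $O(n\log^2 n)$ time.*

*Proof.* Flag the segments that are usable for the current job. When a segment is cut, both parts inherit its flag. In each node also store:

- its total length, and the lengths of its longest flagged prefix, suffix and run;
- the least value of $f$ on a flagged segment, and the greatest value on an unflagged one.

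When the next job arrives, each wrong flag can be found and corrected in $O(\log n)$ time. One descent then finds $S_j$. It remains to count corrections. We charge each one to a final segment contained in the corrected segment.

For LRR, requirements never decrease and $f$ never increases, so a flag that is removed never returns. There are $O(n)$ corrections.

For HRR, suppose that a segment is usable for job $j$ but not for job $j+1$. Either it has just been closed, or job $j$ covered it and its previous value $v$ satisfies $v-r_j<r_{j+1}\le r_j$. In the latter case its new value is less than $v/2$. A flag is therefore removed $O(1+\log R)$ times per final segment, and removals alternate with returns. There are $O(n\log n)$ corrections. ∎

**Proposition 7.** *An SPT list can be backfilled in $O(n\log^4 n)$ time.*

*Proof.* Divide the list into $O(\log n)$ *epochs*, in each of which $c\le p_j<2c$ for a power of two $c$. Fix an epoch. Its jobs start at integer moments before $2cn$. For $0\le i<2n$, let *cell* $i$ consist of the integers in $[ic,(i+1)c)$. For the current job $j$, put
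$$g_i=\max_{t\text{ in cell }i}\ \min_{t\le t'<t+p_j}f(t').$$
The first cell with $g_i\ge r_j$ contains $S_j$.

All intervals in this formula contain the last integer $z$ of the cell. The minimum over $[t,z]$ is weakly increasing in $t$, and the minimum over $[z,t+p_j)$ is weakly decreasing. Binary search for their crossing gives $g_i$ in $O(\log^2 n)$ time. If $g_i\ge r_j$, the earliest feasible start in the cell is the least $t$ for which the first minimum reaches $r_j$. It is found in the same time.

During the epoch $g_i$ never increases. We keep upper bounds $u_i\ge g_i$, initially $R$, in a tournament tree. For job $j$, find the first cell with $u_i\ge r_j$ and replace $u_i$ by $g_i$. If $g_i\ge r_j$, schedule the job there. Otherwise call this a *miss* and repeat. It suffices to show that an epoch has $O(n\log n)$ misses.

Every miss strictly decreases $u_i$. So at most two misses per cell produce the value $0$ or $-\infty$. Any other miss has a *level* $k$, given by $2^k\le g_i<2^{k+1}$. Let $i_k$ be the first cell with $g_{i_k}\ge2^k$. This index never decreases during the epoch, and a miss of level $k$ has $i\ge i_k$. Each job causes at most three misses of level $k$ with $i\le i_k+2$. Call the other misses of level $k$ *far*.

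At a far miss in cell $i$, the value $g_i$ equals the current value of $f$ on some final segment that meets $[ic,(i+3)c)$. Charge the miss to the pair formed by the cell and this segment. There are $O(n)$ such pairs, since each breakpoint lies in at most three of these intervals.

Suppose that two far misses of level $k$ are charged to the same pair. Their values are different and lie in $[2^k,2^{k+1})$. Between the two misses, the segment was therefore covered by a job with requirement less than $2^k$. That job started in a cell no later than the value of $i_k$ at the time. Since $i_k$ never decreases and the second miss is far, this cell is at most $i-3$. The job then ended before $ic$, so it cannot have covered the segment, a contradiction.

Each of the $O(\log n)$ levels thus has $O(n)$ misses. ∎

Both algorithms are online, which gives the following result.

**Theorem 4.** *With one resource, polynomially bounded integer data and any $m$, LRR, HRR and SPT lists can be backfilled deterministically and online in $O(n\log n)$, $O(n\log^2 n)$ and $O(n\log^4 n)$ total time, respectively.*

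## 6 Conclusions

Backfilling with a fixed number of resources does not need quadratic time. Up to logarithmic factors, the exponents $3/2$ and $5/3$ suffice for one resource and for several resources, respectively. The first is optimal for online algorithms under OMv, and both are optimal for combinatorial algorithms under the clique hypotheses. With one resource, LPT is the only sorted order that carries this hardness, and it is the order used in the last step of *ApAlg*.

These results do not exclude algebraic algorithms that improve the exponent $3/2$ offline, or the exponent $5/3$ in either setting. We also do not know the expected cost of backfilling a given set of jobs in random order. Finally, all our bounds concern the worst case, and the algorithms have not been evaluated experimentally.
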